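# The effective sample size of a network formation experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how precisely the effect of indirect ties on tie formation can be estimated when $m$ new hires are randomly permuted across network positions, as in Kasy, Linos and Mobasseri (2026). We study the sample average effect of a binary exposure under their exclusion restriction, with otherwise arbitrary potential outcomes. For every network, the minimax mean squared error is at least $(m+\sqrt m)^{-2}$, however many pairs are observed. Suppose that exposures follow a latent space model with probabilities bounded away from zero and one, and that the number of incumbents grows faster than $m$ but subexponentially. Then the minimax mean squared error is $(\kappa+o(1))/m^2$, for a constant $\kappa$ that we characterize, and an unbiased weighting estimator attains it. Errors are thus of order $1/m$ rather than $1/\sqrt m$. In the same model, weighting by the true assignment probabilities has worst-case errors of order at least $1/\sqrt m$, unless all positions have the same exposure probabilities. We also construct finite-sample confidence intervals, and show that in a single office no estimator is uniformly asymptotically normal at the rate $1/m$.

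## 1 Introduction

Ties are observed for pairs of people, but it is usually individuals who are randomized. An office with $m$ new hires and $J$ incumbents yields $mJ$ observations on tie formation, and a single assignment of hires to teams determines the treatment status of all of them.

Kasy, Linos and Mobasseri (2026), henceforth KLM, use such an assignment to estimate the effect of an indirect tie on the formation of a direct tie. Their data contain 6,042 new hires and more than 130 million pairs. Which of these numbers is the sample size?

This paper shows that in general neither is. We define the effective sample size as the reciprocal of the minimax mean squared error for KLM's estimand, the sample average treatment effect (SATE). In a large office, under conditions given below, it is of order $m^2$. Attaining this precision generally requires weights that differ from the inverse assignment probabilities.

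**Methodological challenges.** The first challenge is dependence. The outcomes of one hire can be related in arbitrary ways, which suggests treating hires as clusters and settling for errors of order $m^{-1/2}$.

The second challenge is homophily. A hire who is drawn to one department appears to close triangles whenever she is placed in that department. Randomization removes the resulting bias, but leaves a variance of order $1/m$.

**Our approach to estimation and inference.** We weight pairs so that the exposed incumbents of each position resemble the set of all incumbents, and likewise for the unexposed. The weights depend only on the initial network. The resulting estimator is unbiased for every network that satisfies KLM's support condition. We obtain five results.

1. For every network, the effective sample size is at most $(m+\sqrt m)^2$.
2. Suppose that hires are spread evenly over $T$ disjoint teams, and that teams are exposed to incumbents independently, with unknown and heterogeneous probabilities of order $p$. If $pT$ and $pJ$ exceed logarithmic thresholds, the effective sample size is of order $pm\min(T,J)$. A semidefinite program delivers weights that attain this order.
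3. In a latent space model with one hire per team, probabilities bounded away from zero and one, $J/m\to\infty$ and $(\log J)/m\to0$, we find the exact minimax constant over all estimators. The worst-case mean squared error of inverse probability weighting exceeds the optimum by a factor of order at least $m$, unless positions are homogeneous.
4. In the same model, if each hire would form ties with at most a fixed share $q$ of incumbents under either treatment, the minimax risk is of order $q^2\log(1/q)/m^2$.
5. Our estimators satisfy Poisson-type tail bounds for every network with full support, and no estimator has Gaussian tails at the scale $1/m$.

The random network models only describe which initial networks are favorable. Potential outcomes are never modeled, and they may depend on the realized network.

**Literature.** KLM provide the design and the estimand. They prove unbiasedness and a normal approximation, and do not study optimality. For experiments with one outcome in $[0,1]$ for each of $n$ units, Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) show that the minimax risk is $(1+o(1))/n$. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) study minimax risk under interference when the researcher chooses the design.

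The closest result to ours is Proposition 2 of Hull (2026), which bounds the risk of affine estimators using the rank of the second moment matrix of assignments. Applied to our $mJ$ pairs, it gives a floor of order $m^{-2}$ for affine estimators, attained in orthogonal designs such as the Hadamard example below. Our lower bounds cover all estimators, and our upper bounds cover networks that are far from orthogonal. To our knowledge, the rates and the constant for such networks are new, as is the loss of rate for inverse probability weighting.

Several ingredients come from elsewhere. Our semidefinite program follows Chen, Valiant and Valiant (2020), who use the relaxation of Nesterov (1998) to optimize linear estimators of population means. Weights that control a matrix norm appear in matrix completion (Heiman, Schechtman and Shraibman, 2014) and in panel models (Armstrong, Weidner and Zeleneev, 2022). Comparison with infeasible oracle weights is standard in work on balancing (Hirshberg and Wager, 2021). The mechanism behind the fast rate is the one that makes expander graphs good samplers (Goldreich, 2011). Hirano, Imbens and Ridder (2003) show that true propensity scores can be inefficient by a constant factor. Li and Wager (2022) improve a rate in a different network problem by balancing principal components.

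**Roadmap.** Section 2 states our assumptions and gives examples. Section 3 presents the results. Section 4 discusses their implications for KLM's application. Appendix A contains all proofs.

## 2 Setup

We consider a single office, and return to multiple offices in Section 4.

**Positions and exposures.** There are $m\ge2$ new hires $i$, $m$ positions $s$, and $J$ incumbents $j$. A position is a set of initial coworkers. The *exposure matrix* $X\in\{0,1\}^{m\times J}$ records whether the occupant of position $s$ has an indirect tie to $j$. Any other binary feature of the pair $(s,j)$ could be used instead.

**Profiles and the estimand.** Let $Y^d_{ij}$ indicate whether $i$ would form a tie with $j$ under exposure $d\in\{0,1\}$. The *profile* of hire $i$ is $y_i=(Y^d_{ij})_{j,d}\in\{0,1\}^{2J}$. For a profile $y$, let $b(y)=\frac1J\sum_j(y^1_j-y^0_j)$. The SATE is
$$\beta=\frac1m\sum_i b(y_i).$$

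### 2.1 Formal assumptions

The following is KLM's setup for a binary treatment. We maintain it throughout.

**Assumption 1 (Design).**

1. **Randomization**: Hire $i$ receives position $\pi(i)$, where $\pi$ is a uniformly random permutation. Treatment is $D_{ij}=X_{\pi(i)j}$.
2. **Exclusion restriction**: $Y_{ij}=Y_{ij}^{D_{ij}}$, where the profiles are fixed and arbitrary.
3. **Observation**: $X$, $\pi$ and the outcomes $Y_{ij}$ are observed.

The *support condition* holds if every column of $X$ contains both values. We assume it whenever we refer to weights. The minimax risk is
$$R(X)=\inf_{\widehat\beta}\ \max_{y_1,\dots,y_m}E\big[(\widehat\beta-\beta)^2\big],$$
where the infimum is over all estimators and the expectation is over $\pi$ alone.

The next two assumptions are alternative descriptions of how $X$ was generated before the experiment. The maximum in $R(X)$ is taken after $X$ is realized.

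**Assumption 2 (Random exposures).** The columns of $X$ are independent, and $p_{sj}=P(X_{sj}=1)\in[p,1-p]$. The positions can be partitioned into $r$ classes such that, in each column, the entries within a class are mutually independent. Furthermore, $mp\ge8r\log(2mJ)$.

**Assumption 3 (Latent space).** Position types $u_s$ are i.i.d. with support $\mathcal U$ in a separable metric space. Incumbent types $v_j$ are i.i.d. and independent of position types. Given all types, the $X_{sj}$ are independent Bernoulli variables with means $p_{sj}=W(u_s,v_j)$. The function $W$ is measurable, continuous in $u$, and takes values in $[p,1-p]$. The type distributions, $W$ and $p>0$ are fixed, while $m\to\infty$, $J/m\to\infty$ and $(\log J)/m\to0$.

The researcher knows neither the types nor the $p_{sj}$.

### 2.2 Examples of exposure matrices

**Indirect ties.** Suppose that ties between initial coworkers and the $J$ other incumbents are independent, with arbitrary probabilities. If each position shares coworkers with at most $r-1$ others, greedy coloring yields the partition in Assumption 2. This includes $T=m/r$ disjoint teams with $r$ hires each. Assumption 3 describes disjoint teams with one hire each, and allows for degree heterogeneity and homophily.

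**Two departments.** Let positions and incumbents belong to either of two departments with equal probability. Set $W=3/4$ within departments and $W=1/4$ across them. Every pair is then treated with probability close to $1/2$ under the randomization.

**Hadamard exposures.** Take a Hadamard matrix of order $m$ whose first column is constant, and delete that column to obtain $Z$. Set $X_{sj}=(Z_{sj}+1)/2$. Then $J=m-1$ and $ZZ'=mI-\mathbf 1\mathbf 1'$.

## 3 Estimation, optimality, and inference

Lemma 1 gives the worst-case risk of weighting estimators, and Lemma 2 gives a lower bound for all estimators. Proposition 1 applies the lower bound to arbitrary networks. Propositions 2–4 match lower and upper bounds for random networks. Proposition 5 concerns inference.

### 3.1 Weighting estimators and lower bounds

An array of *weights* $w$ consists of vectors $w^d_j\in[0,\infty)^m$ such that $w^d_{sj}=0$ when $X_{sj}\ne d$, and $\frac1m\sum_sw^d_{sj}=1$. The corresponding estimator is
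$$\widehat\beta_w=\frac1{mJ}\sum_{i,j}\big(w^1_{\pi(i)j}-w^0_{\pi(i)j}\big)Y_{ij}.$$
We write $\mathrm{MSE}(w)$ for its maximal mean squared error.

Inverse probability weighting (IPW) uses $w^1_{sj}=X_{sj}/\bar X_j$ and $w^0_{sj}=(1-X_{sj})/(1-\bar X_j)$, where $\bar X_j$ is the column mean. With an intercept and a binary treatment, both of KLM's estimators have this slope.

Define the error vector $g(y)\in\mathbb R^m$ and the *imbalance* $\nu(w)$ by
$$g(y)=\frac1J\sum_{j,d}(2d-1)\big(y^d_j-\tfrac12\big)(w^d_j-\mathbf 1),$$
$$\nu(w)=\max_y\|g(y)\|=\max_{\|a\|\le1}\frac1{2J}\sum_{j,d}\big|a'(w^d_j-\mathbf 1)\big|.\tag{1}$$
Norms are Euclidean. The last equality follows by maximizing $a'g(y)$ over each coordinate of $y$.

**Lemma 1 (Risk of weighting estimators).** *For any weights, $\widehat\beta_w-\beta=\frac1m\sum_ig_{\pi(i)}(y_i)$, the estimator is unbiased, and*
$$\frac{\nu(w)^2}{m^2}\le\mathrm{MSE}(w)\le\frac{\nu(w)^2}{m(m-1)}.$$

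Errors are therefore of order $1/m$ when the imbalance is bounded. Bounded imbalance means that a profile can produce a large error in only a few positions. The hire is unlikely to be assigned to any of them.

Call two profiles $y,\tilde y$ *indistinguishable from position $s$* if $y_j^{X_{sj}}=\tilde y_j^{X_{sj}}$ for all $j$.

**Lemma 2 (Indistinguishable profiles).** *Let $(y_\omega)$ be a finite indexed family of profiles, with positive probabilities $\mu_\omega$. For each $s$, let $\mathcal P_s$ be a collection of disjoint pairs of indices whose profiles are indistinguishable from $s$. Then*
$$R(X)\ge\frac1{m^2}\sum_s\sum_{\{\omega,\omega'\}\in\mathcal P_s}\frac{\big(b(y_\omega)-b(y_{\omega'})\big)^2}{1/\mu_\omega+1/\mu_{\omega'}}.$$

**Proposition 1 (A floor for every network).** *If $X$ has $T$ distinct rows, then*
$$R(X)\ge\frac1{m(1+\sqrt T)^2}\ge\frac1{(m+\sqrt m)^2}.$$
*If in addition no row has more than $\rho J$ ones, where $\rho>0$, then*
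$$R(X)\ge\frac1{64\,m\,(1+\rho\min(T,J))}.$$

The floor comes from confounding that randomization does not remove. One hire connects to exactly those incumbents to whom she is exposed. Another connects to the contacts of one particular team, wherever she is placed. When the second hire lands on that team, the two look the same.

The first bound is asymptotically sharp. For Hadamard exposures, IPW has $\nu\le\sqrt{m/(m-1)}$, so that $R(X)\le(m-1)^{-2}$.

### 3.2 Computation and optimal rates

Let $w^*$ minimize $\nu$. This is a convex problem, but its objective can be hard to evaluate, so we also use a relaxation. Let $\Xi$ be the $m\times2J$ matrix with columns $(w^d_j-\mathbf 1)/(2J)$, and define
$$\bar\nu(w)^2=\min\{\operatorname{tr}\Lambda:\ \Lambda\text{ diagonal},\ \Lambda\succeq\Xi'\Xi\}.$$
Nesterov (1998) shows that, for any positive semidefinite $Q$, the least trace of a diagonal $\Lambda\succeq Q$ is between $1$ and $1.58$ times the maximum of $\sigma'Q\sigma$ over sign vectors $\sigma$. Hence
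$$\nu^2\le\bar\nu^2\le1.58\,\nu^2.\tag{2}$$
Let $\widehat w$ minimize $\bar\nu$. By the Schur complement, this is a semidefinite program in $(w,\Lambda)$. Both $w^*$ and $\widehat w$ depend on $X$ only.

**Proposition 2 (Effective sample size).** *Suppose that Assumption 2 holds, and let $n_*=pm\min(m/r,J)$.*

1. *There is a universal constant $C$ such that, for any $\delta\in(0,1)$, with probability at least $1-\delta-1/m$ the support condition holds and*
$$\mathrm{MSE}(\widehat w)\le\frac{C}{\delta^2n_*}.$$
2. *Suppose further that $pJ\ge\log m$ and that, for some $L\ge1$, all $p_{sj}\le Lp$ and $X$ has at most $Lm/r$ distinct rows. Then, with probability at least $1-1/m$,*
$$R(X)\ge\frac{c_L}{n_*},$$
*where $c_L>0$ depends only on $L$.*

With $T$ teams of equal size and $J\ge T$, the effective sample size is thus, up to constants, the number of hires times the number of teams exposed to a typical incumbent. Additional incumbents do not improve its order.

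**The minimax constant.** Under Assumption 3, fix $K$ and $\mathbf u=(u_1,\dots,u_K)\in\mathcal U^K$. Draw an incumbent type $v$, and then independent $x_k\sim\text{Bernoulli}(W(u_k,v))$. Define
$$\xi^d_k=\frac{\mathbf 1(x_k=d)}{P(x_k=d\mid v)}-1,\qquad\sqrt\kappa=\sup_{K,\ \mathbf u,\ \|a\|\le1}\ \frac12\sum_dE\big|a'\xi^d\big|.\tag{3}$$
Taking $K=1$ for the lower bound, and using Jensen's inequality for the upper bound, gives
$$1\le\kappa\le\sup_{u\in\mathcal U}E\left[\frac1{2W(u,v)(1-W(u,v))}\right]-1.$$
In particular, $\kappa=1$ when $W\equiv1/2$. We do not have a closed form in general.

**Proposition 3 (Exact minimax risk, and the cost of IPW).** *Under Assumption 3, the support condition holds with probability tending to one, and:*

1. *$m^2R(X)\to\kappa$ and $m^2\,\mathrm{MSE}(w^*)\to\kappa$ in probability.*
2. *If $W(u,v)$ almost surely equals a function of $v$ alone, then IPW also attains $\kappa$.*
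3. *Otherwise there is a $c>0$ such that, with probability tending to one, IPW has mean squared error at least $c/m$ for some profiles with $Y^1_{ij}=Y^0_{ij}$ for all pairs.*

By (2), the tractable weights $\widehat w$ are asymptotically within a factor $1.58$ of the optimum.

In the example with two departments, suppose that there are no treatment effects, and that half of the hires connect to everybody in the first department and half to everybody in the second. IPW then has variance $(1+o(1))/(4m)$. The weights $w^*$ have variance at most $(5/3+o(1))/m^2$, for these and all other profiles. The proof obtains this gain by weighting with $1/p_{sj}$ and $1/(1-p_{sj})$, although these are not the inverse probabilities of the experiment.

The gain is specific to the SATE. An average effect in a population from which the hires were sampled is still subject to sampling error of order $m^{-1/2}$. The gain also uses the exclusion restriction, without which different weights estimate different quantities.

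**Rare ties.** Most pairs never form a tie. Let $R_q(X)$ be the minimax risk when all profiles are known to satisfy $\frac1J\sum_jy^d_j\le q$ for $d=0,1$.

**Proposition 4 (Rare ties).** *Under Assumption 3 there are constants $c,C>0$, depending only on $p$, such that for each fixed $q\in(0,1/2]$, with probability tending to one,*
$$c\,\frac{q^2\log(1/q)}{m^2}\le R_q(X)\le C\,\frac{q^2\log(1/q)}{m^2}.$$
*The upper bound is attained by a weighting estimator.*

### 3.3 Inference

The normal approximation can fail at the fast rate. With Hadamard exposures, give hire $i$ the profile $y^0_j=y^1_j=X_{ij}$. For IPW we then have $g_s(y_i)=(ZZ')_{si}/(m-1)$, so that
$$\widehat\beta_w-\beta=\frac{F-1}{m-1},$$
where $F$ is the number of fixed points of $\pi$. The limit of $F$ is Poisson. KLM's Berry–Esseen bound remains valid here, but does not tend to zero. The next result shows that such tails are unavoidable, and that nothing worse happens.

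**Proposition 5 (Poisson tails).** *Let $h(x)=(1+x)\log(1+x)-x$.*

1. *For every $X$ satisfying the support condition, all weights, all profiles, and all $x>0$,*
$$P\big(|\widehat\beta_w-\beta|\ge\nu(w)\,x/m\big)\le2e^{-h(x)/2}.$$
2. *For every $X$, every estimator, and every $k\in\{1,\dots,m\}$, there are profiles for which*
$$P\big(|\widehat\beta-\beta|\ge k/(2m)\big)\ge\frac1{2e\,k^k}.$$

Let $x_\alpha$ solve $h(x_\alpha)=2\log(2/\alpha)$. By part 1, the interval
$$\widehat\beta_{\widehat w}\pm\bar\nu(\widehat w)\,x_\alpha/m$$
has coverage at least $1-\alpha$ in finite samples. It requires only one office and no model for $X$. Under Assumption 3, $\bar\nu(\widehat w)$ is bounded with probability tending to one, so the length of the interval is of order
$$\frac1m\cdot\frac{\log(1/\alpha)}{\log\log(1/\alpha)}.$$
Applying part 2 to the midpoint shows that every valid interval has maximal length at least $k/m$ whenever $k\le m$ and $2ek^k\alpha<1$. The displayed order is therefore optimal for $m^{-m}\le\alpha\le0.05$.

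Part 2 also rules out any estimator whose error is asymptotically normal, uniformly over profiles, with centering and scale bounded by $C/m$. Its limiting tail probability would be at most $2(1-\Phi(k/(2C)-1))$, which is less than $1/(2ek^k)$ for large fixed $k$.

## 4 Empirical application: Implications

KLM average over $N$ independently randomized offices with weights $m_o/M$, where $m_o$ is the number of hires in office $o$ and $M=\sum_om_o$. Our weights can be computed office by office. KLM's permutation test remains exact for the resulting estimator. Their variance estimator remains conservative, since it relies only on unbiasedness and independence across offices.

The bounds in Proposition 1 are Bayes risks, so they add across offices under independent priors. Since every $m_o\ge2$, the minimax risk for the aggregate SATE is at least
$$\frac1{M^2}\sum_o\big(1+m_o^{-1/2}\big)^{-2}\ge\frac N{2.92\,M^2}.$$
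With $M=6{,}042$ and $N=979$, the effective sample size is below 109,000, which is less than a thousandth of the number of pairs.

This is a worst case over all binary profiles. It does not contradict KLM's small standard errors, because only about 0.4% of their pairs form ties. Our confidence interval does not use this rarity, and would be wide in their data.

We have not reanalyzed these proprietary data. The average office has about six hires, so the asymptotic gain from reweighting need not be large there. The imbalances of IPW and of $\widehat w$ can be compared from the initial network, before any outcome is observed.

## Appendix A Proofs

**Proof of Lemma 1.** The weight $w^d_{\pi(i)j}$ vanishes unless $D_{ij}=d$. Hence
$$\widehat\beta_w-\beta=\frac1{mJ}\sum_{i,j,d}(2d-1)\big(w^d_{\pi(i)j}-1\big)Y^d_{ij}.$$
Since $\sum_i(w^d_{\pi(i)j}-1)=0$, we may replace $Y^d_{ij}$ by $Y^d_{ij}-\frac12$. This gives the stated representation. The coordinates of $g(y)$ sum to zero, which gives unbiasedness.

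Let $\bar g=\frac1m\sum_ig(y_i)$. The variance formula for permutation sums (Hoeffding, 1951) yields
$$E\big[(\widehat\beta_w-\beta)^2\big]=\frac1{m^2(m-1)}\sum_i\|g(y_i)-\bar g\|^2.\tag{4}$$
The sum is at most $m\nu^2$. For the lower bound, let $y$ attain $\nu$ and note that $g(\mathbf 1-y)=-g(y)$. Divide the hires as evenly as possible between $y$ and $\mathbf 1-y$. The sum is then at least $(m-1/m)\nu^2\ge(m-1)\nu^2$. ∎

**Proof of Lemma 2.** Draw the profiles i.i.d. from any distribution, independently of $\pi$. Given $\pi$, the outcomes of a hire depend only on her own profile, so the profiles remain independent given the data. The Bayes risk, which is a lower bound for $R(X)$, is therefore
$$\frac1{m^2}\sum_sV_s,\tag{5}$$
where $V_s$ is the least mean squared error for predicting $b(y)$ from $(y_j^{X_{sj}})_j$.

Now draw $y_\omega$ with probability $\mu_\omega$. The two members of a pair in $\mathcal P_s$ receive the same prediction $t$, and
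$$\min_t\big\{\mu(t-b)^2+\mu'(t-b')^2\big\}=\frac{(b-b')^2}{1/\mu+1/\mu'}.$$
Summing over the disjoint pairs proves the claim. ∎

**Proof of Proposition 1.** Partition the positions into groups $S_1,\dots,S_G$. Suppose that the rows within each group agree on at least a share $\gamma$ of the columns.

Let $y_*$ be the profile with $y^1\equiv1$ and $y^0\equiv0$. For each group $l$, let $y_l$ have entries
$$y^1_j=\max_{s\in S_l}X_{sj},\qquad y^0_j=\min_{s\in S_l}X_{sj}.$$
From any $s\in S_l$, both $y_*$ and $y_l$ display the row $X_{s\cdot}$. Also $b(y_*)-b(y_l)\ge\gamma$. Put $\mu_*=1/(1+\sqrt G)$ and $\mu_l=(1-\mu_*)/G$. Lemma 2 gives
$$R(X)\ge\frac{\gamma^2}{m(1+\sqrt G)^2}.$$
Grouping identical rows, so that $G=T$ and $\gamma=1$, proves the first claim.

For the second claim, let $K=\max(1,\lfloor1/(2\rho)\rfloor)\ge1/(4\rho)$, and place up to $K$ distinct rows in each group. We may take $\gamma=1/2$ and $G=\lceil T/K\rceil\le1+4\rho T$. Thus $R(X)\ge1/(64m(1+\rho T))$.

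For the bound in terms of $J$, use (5) with a different prior. Let $\theta^0,\theta^1$ be independent and uniform on $[0,1]$, and let the $y^d_j$ be conditionally independent $\text{Bernoulli}(\theta^d)$. After $\ell$ observations from arm $d$, the expected posterior variance of $\theta^d$ is $1/(6(\ell+2))$. The posterior variance of the sum of the other $J-\ell$ outcomes in that arm is at least $(J-\ell)^2$ times that of $\theta^d$.

In each position, the less frequently observed arm has $\ell\le\min(J/2,\rho J)$. The arms are independent given the data, so $V_s\ge1/(24(\rho J+2))$. Hence $R(X)\ge1/(48m(1+\rho J))$. ∎

**Oracle weights.** The next three proofs use the following construction. Let $p^1_{sj}=p_{sj}$ and $p^0_{sj}=1-p_{sj}$, and set
$$z^d_{sj}=\frac{\mathbf 1(X_{sj}=d)}{p^d_{sj}},\qquad\xi^d_j=z^d_j-\mathbf 1,\qquad\bar z^d_j=\frac1m\sum_sz^d_{sj}.$$
If $z_{\min}=\min_{j,d}\bar z^d_j>0$, the support condition holds, and the vectors $z^d_j/\bar z^d_j$ define an array of weights $w^\circ$. With $H=I-\mathbf 1\mathbf 1'/m$, we have $w^{\circ d}_j-\mathbf 1=H\xi^d_j/\bar z^d_j$. Since $\|Ha\|\le\|a\|$,
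$$\nu(w^*)\le\nu(w^\circ)\le\frac{\nu_0}{z_{\min}},\qquad\nu_0=\max_{\|a\|\le1}\frac1{2J}\sum_{j,d}|a'\xi^d_j|.\tag{6}$$

Fix $d$, and let $\psi$ be 1-Lipschitz with $\psi(0)=0$. The vectors $\xi^d_j$ are independent across $j$; under Assumption 3 this holds conditionally on the position types. They satisfy $E\|\xi^d_j\|^2\le m/p$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of two. With independent random signs $\varepsilon_j$, they give
$$E\max_{\|a\|\le1}\Big|\frac1J\sum_j\big\{\psi(a'\xi^d_j)-E\psi(a'\xi^d_j)\big\}\Big|\le\frac4JE\Big\|\sum_j\varepsilon_j\xi^d_j\Big\|\le4\sqrt{\frac m{pJ}}.\tag{7}$$

**Proof of Proposition 2.** *Part 1.* We have $Ez^d_{sj}=1$ and $E(z^d_{sj})^2\le1/p$. For $\lambda>0$ it follows that $Ee^{-\lambda z^d_{sj}}\le e^{-\lambda+\lambda^2/(2p)}$. Hölder's inequality across the $r$ classes, as in Janson (2004), gives
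$$E\exp\Big(-\lambda\sum_sz^d_{sj}\Big)\le\exp\Big(-m\lambda+\frac{mr\lambda^2}{2p}\Big).$$
Taking $\lambda=p/(2r)$ yields $P(\bar z^d_j\le1/2)\le e^{-mp/(8r)}$. By a union bound, $z_{\min}>1/2$ with probability at least $1-1/m$.

For $\|a\|\le1$, the Cauchy–Schwarz inequality across classes gives $E(a'\xi^d_j)^2\le r/p$. By (7) and Markov's inequality, with probability at least $1-\delta$,
$$\nu_0\le\sqrt{\frac rp}+\frac4\delta\sqrt{\frac m{pJ}}.$$
On both events, (2) and (6) give $\nu(\widehat w)^2\le1.58\,\nu(w^\circ)^2\le6.32\,\nu_0^2$. Lemma 1 completes the argument.

*Part 2.* Each row sum of $X$ is a sum of independent Bernoulli variables with mean at most $LpJ$. By Chernoff's bound, it exceeds $6LpJ$ with probability at most $2^{-6LpJ}\le m^{-4}$. Take a union bound over rows, and apply Proposition 1 with $\rho=6Lp$ and $T\le Lm/r$. Since $p\min(m/r,J)\ge\log2$, the additive 1 in the denominator can be absorbed into $c_L$. ∎

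**Proof of Proposition 3.** We regard the position types as an infinite sequence. Steps 1–3 condition on this sequence.

*Step 1: Upper bound.* Hoeffding's inequality gives $P(|\bar z^d_j-1|\ge\eta)\le2e^{-2mp^2\eta^2}$. Since $\log J=o(m)$, it follows that $z_{\min}\to1$ in probability. Definition (3) with $K=m$ gives $\frac12\sum_dE|a'\xi^d_j|\le\sqrt\kappa$ for $\|a\|\le1$. Since $m/J\to0$, (7) implies $\nu_0\le\sqrt\kappa+o_P(1)$. By (6) and Lemma 1, both $m^2\,\mathrm{MSE}(w^*)$ and $m^2\,\mathrm{MSE}(w^\circ)$ are at most $\kappa+o_P(1)$.

*Step 2: A family of lower bounds.* Fix $K$, $\mathbf u\in\mathcal U^K$, and measurable functions $f^d(v,x)\in\{0,1\}$, where $x\in\{0,1\}^K$. Let $x^{k\to d}$ be $x$ with coordinate $k$ set to $d$. With $(v,x)$ drawn as in (3), define
$$\Delta_k(\mathbf u)=\sum_d(2d-1)\,E\big[f^d(v,x^{k\to d})-f^d(v,x)\big]=\sum_d(2d-1)\,E\big[\xi^d_k\,f^d(v,x)\big].$$
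The two expressions agree because the $x_k$ are independent given $v$. We claim that
$$m^2R(X)\ge\|\Delta(\mathbf u)\|^2-o_P(1).\tag{8}$$

Fix an integer $G$ and $\eta,\theta\in(0,1)$. For fixed $f$, the map $\Delta$ is continuous in $\mathbf u$, by dominated convergence. Almost surely, the position types visit every neighborhood of every point of $\mathcal U$ infinitely often. We can therefore choose disjoint sets $S_1,\dots,S_K$, of $G$ positions each, such that
$$|\Delta_k(u_{s_1},\dots,u_{s_K})^2-\Delta_k(\mathbf u)^2|\le\eta$$
for all $k$ and all $\mathbf s=(s_1,\dots,s_K)\in S_1\times\dots\times S_K$. These sets do not depend on $m$, and we take $m$ large enough to include them.

Write $X_{\mathbf sj}=(X_{s_1j},\dots,X_{s_Kj})$, and consider two kinds of profiles.

- For each $\mathbf s$, the profile $y_{\mathbf s}$ has entries $f^d(v_j,X_{\mathbf sj})$ and probability $(1-\theta)/G^K$.
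- For each $k$ and each $\mathbf s_{-k}=(s_l)_{l\ne k}$, the profile $y_{k,\mathbf s_{-k}}$ has entries $f^d(v_j,X_{\mathbf sj}^{k\to d})$ and probability $\theta/(KG^{K-1})$. These entries do not depend on $s_k$.

The profiles $y_{\mathbf s}$ and $y_{k,\mathbf s_{-k}}$ are indistinguishable from position $s_k$, because only $d=X_{s_kj}$ is observed there. For a given position in $S_k$, the resulting pairs of indices are disjoint as $\mathbf s_{-k}$ varies. By the law of large numbers over $j$,
$$b(y_{k,\mathbf s_{-k}})-b(y_{\mathbf s})\to\Delta_k(u_{s_1},\dots,u_{s_K})$$
in probability. For each $k$, the positions in $S_k$ contribute $G^K$ pairs in total. Lemma 2 thus gives
$$m^2R(X)\ge\frac{\|\Delta(\mathbf u)\|^2-K\eta}{\frac1{1-\theta}+\frac K{\theta G}}-o_P(1).$$
Letting $\eta\to0$, then $G\to\infty$, and then $\theta\to0$ proves (8).

*Step 3: The constant.* Given $K$, $\mathbf u$ and $\|a\|\le1$, choose $f^d=\mathbf 1\big((2d-1)a'\xi^d>0\big)$, where $\xi^d$ is the function of $(v,x)$ defined in (3) for this $\mathbf u$. Since $Ea'\xi^d=0$,
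$$\|\Delta(\mathbf u)\|\ge a'\Delta(\mathbf u)=\frac12\sum_dE|a'\xi^d|.$$
Taking the supremum in (8) gives $m^2R(X)\ge\kappa-o_P(1)$. Together with Step 1, this proves part 1.

*Step 4: Inverse probability weighting.* If $W$ depends on $v$ alone, then $w^\circ$ equals the IPW weights, and part 2 follows from Step 1.

In general, let $\tilde X_j=X_{\cdot j}-\bar X_j\mathbf 1$. For IPW,
$$g(y)=\frac1J\sum_j\tilde X_j\left(\frac{y^1_j-1/2}{\bar X_j}+\frac{y^0_j-1/2}{1-\bar X_j}\right).$$
For any $a$, the product $a'g(y)$ is maximized by $y^0_j=y^1_j=\mathbf 1(a'\tilde X_j>0)$. The profiles in the lower bound of Lemma 1 can therefore be chosen without treatment effects. Since $\bar X_j(1-\bar X_j)\le1/4$, we also have $\nu\ge\frac2J\sum_j|a'\tilde X_j|$ for $\|a\|\le1$.

Take $a_s=\mathbf 1(u_s\in B)/\sqrt m$ for a measurable set $B$. Given $v_j$ alone, the pairs $(u_s,X_{sj})$ are i.i.d. across $s$. Hence $a'\tilde X_j/\sqrt m$ is a sample covariance of bounded variables, and is within $O(m^{-1/2})$ in $L^1$ of its population value. It follows that
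$$\frac{\nu}{\sqrt m}\ge2E\big|\operatorname{Cov}\big(\mathbf 1(u\in B),W(u,v)\mid v\big)\big|-o_P(1).$$
If this expectation vanished for every $B$, then $W-E[W\mid v]$ would integrate to zero over all measurable rectangles, and so would vanish almost surely. Otherwise the expectation is positive for some $B$, and Lemma 1 gives part 3. ∎

**Proof of Proposition 4.** *Upper bound.* We use $w^\circ$ and condition on the position types. By (4), it suffices to bound $\|g(y)-g(0)\|$ over the restricted profiles. When $z_{\min}\ge1/2$, the argument for (6) gives, for any $t>0$,
$$\|g(y)-g(0)\|\le2\max_{\|a\|\le1}\frac1J\sum_{j,d}y^d_j|a'\xi^d_j|\le2\sum_d\Big[qt+\max_{\|a\|\le1}\frac1J\sum_j\big(|a'\xi^d_j|-t\big)_+\Big].$$
Hoeffding's inequality, applied given $v_j$, yields $P(|a'\xi^d_j|>x)\le2e^{-2p^2x^2}$. For $t=\sqrt{\log(1/q)}/p$, integration gives
$$E\big(|a'\xi^d_j|-t\big)_+\le\frac{q^2}{2p\sqrt{\log(1/q)}}\le qt.$$
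By (7), $\|g(y)-g(0)\|\le8qt+o_P(1)$, uniformly over the restricted profiles. This proves the upper bound. It holds all the more for the weights that minimize the maximum of (4) over these profiles, which depend only on $X$ and $q$.

*Lower bound.* In Step 2 of the previous proof, let all $K$ coordinates of $\mathbf u$ equal the same $u$. Write $W=W(u,v)$ and
$$N_K=\frac{\sum_k(x_k-W)}{\sqrt{KW(1-W)}}.$$
Choose $f^0=0$ and $f^1=\mathbf 1(N_K>\zeta)$, where $1-\Phi(\zeta)=q/2$. For $a=\mathbf 1/\sqrt K$, we have $a'\xi^1=N_K\sqrt{(1-W)/W}$.

As $K\to\infty$, the central limit theorem given $v$ shows that $Ef^1(v,x)$ and $Ef^1(v,x^{k\to1})$ both tend to $q/2$. Together with uniform integrability, it also gives
$$a'\Delta\to\phi(\zeta)\,E\sqrt{(1-W)/W}\ge\sqrt p\,\phi(\zeta),$$
where $\phi$ is the normal density. Fix $K$ so that both means are below $q$ and $a'\Delta\ge\sqrt p\,\phi(\zeta)/2$.

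By continuity, the sets $S_k$ can be chosen so that the means stay below $q$ for every $\mathbf s$. All of the finitely many profiles in Step 2 then satisfy the restriction with probability tending to one, so (8) holds for $R_q$. Finally, $\phi(\zeta)\ge\zeta q/2$, and $\zeta^2/\log(1/q)$ is bounded away from zero on $(0,1/2]$. ∎

**Proof of Proposition 5.** *Part 1.* The permanent inequality of Carlen, Lieb and Loss (2006) states that, for any nonnegative $m\times m$ matrix $A$,
$$E\prod_iA_{i\pi(i)}\le\prod_i\Big(\frac1m\sum_sA_{is}^2\Big)^{1/2}.$$
Let $c_{is}=g_s(y_i)/\nu(w)$, so that $\sum_sc_{is}=0$ and $\sum_sc_{is}^2\le1$. For $\lambda>0$ and $|c|\le1$, we have $e^{\lambda c}\le1+\lambda c+c^2(e^\lambda-1-\lambda)$. Taking $A_{is}=e^{\lambda c_{is}/2}$ gives
$$E\exp\Big(\frac\lambda2\sum_ic_{i\pi(i)}\Big)\le\Big(1+\frac{e^\lambda-1-\lambda}m\Big)^{m/2}\le\exp\Big(\frac{e^\lambda-1-\lambda}2\Big).$$
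Markov's inequality with $\lambda=\log(1+x)$ bounds the upper tail by $e^{-h(x)/2}$. The same argument applies to $-c$, and Lemma 1 completes the proof.

*Part 2.* We compare two priors. Under $P_0$, each hire independently draws a uniformly random position $\sigma_i$ and has the profile $y^0_j=y^1_j=X_{\sigma_ij}$. Thus $\beta=0$. Under $P_1$, a uniformly random set of $k$ hires instead have the profile $y_*$ from the proof of Proposition 1. Thus $\beta=k/m$.

Mark a hire if she was given $y_*$ or if $\sigma_i=\pi(i)$. Marked hires have $Y_{ij}=D_{ij}$. The data are therefore determined by $\pi$, the set of marked hires, and the $\sigma_i$ of the unmarked hires. Given that exactly $k$ hires are marked, these objects have the same uniform distribution under both priors.

The probability of exactly $k$ marks is $\binom mkm^{-k}(1-1/m)^{m-k}$ under $P_0$, and $(1-1/m)^{m-k}$ under $P_1$. Both are at least $1/(ek^k)$, because $\binom mk\ge(m/k)^k$ and $(1-1/m)^{m-1}\ge1/e$.

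Any estimate is at distance at least $k/(2m)$ from either $0$ or $k/m$. The probabilities of such an error under $P_0$ and $P_1$ therefore sum to at least $1/(ek^k)$. One of them is at least half of this, and so is the error probability for some fixed profiles. ∎
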